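# Lévy clocks for which stochastic approximation needs no growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semimartingale form of the Robbins–Monro method, time is measured by an increasing process $a$, the clock. With a continuous clock the regression function may grow arbitrarily fast, whereas the known theorems for clocks with jumps assume linear growth. We determine which subordinators with finite variance behave like continuous time.

On the real line, the procedure converges almost surely for all locally Lipschitz regression functions with the usual sign property, all bounded Robbins–Monro gains and all martingale noises of bounded variance if and only if the stochastic exponent satisfies $E\log|\mathcal E_1(-\lambda a)|\le 0$ for every $\lambda>0$. A Gaussian noise may then have a locally Lipschitz coefficient of arbitrary growth. Some purely discontinuous clocks pass this test: a tempered stable clock does so exactly when its index is at least $1/2$. For vector fields whose angle with the radial direction is at most $\phi<\pi/2$, the critical index is $\pi/(2(\pi-\phi))$. No deterministic purely discontinuous clock works. Under the usual smoothness at the root, averaging keeps its optimal asymptotic variance.

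**keywords:** stochastic approximation, subordinators, stochastic exponents, Lyapunov functions, logarithmic potential

**AMS-classification:** 62L20, 60G51, 60H10

## 1 Introduction

**1.** Let $R:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz. We look for the root $x^\star$ of the equation $R(x)=0$, and we choose the coordinates so that $x^\star=0$. Writing $(x,y)$ for the scalar product, we always assume

**R.0** $(x,R(x))>0$ for all $x\ne0$.

Melnikov and Valkeila [8] treat discrete and continuous time together by means of the procedure

$$\theta_t=\theta_0-\int_0^tR(\theta_{s-})\gamma_s\,da_s-\int_0^t\gamma_s\,dm_s. \tag{1.1}$$

Here $\gamma$ is the gain, the martingale $m$ is the noise, and $a$ is an increasing process, which we call the *clock*.

One difference between the two kinds of time survives this unification. The main assumption in [8], where $d=1$, is that for a nonnegative process $k$, all large $t$ and all $x$,

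$$k_tx^2+\gamma_t^2\Delta a_tR^2(x)\le2\gamma_txR(x).$$

For a continuous clock this puts no upper bound on $|R|$. At a jump it forces $R$ to grow at most linearly, because a jump is an explicit step and can overshoot the root. This suggests a question.

*For which clocks does (1.1) converge with no growth condition on $R$? Can such a clock move by jumps only?*

We answer the first question for subordinators with finite variance, and the answer to the second is yes. Everything is decided by the Lyapunov exponent of the linear noiseless equation,

$$\psi(z)=E\log|\mathcal E_1(-za)|,\qquad \mathcal E_t(-za)=e^{-za_t}\prod_{s\le t}(1-z\Delta a_s)e^{z\Delta a_s}. \tag{1.2}$$

For $d=1$, the procedure converges for all $R$, and for all the gains and noises specified in subsection 2.2, if and only if $\psi\le0$ on $(0,\infty)$. For $d\ge2$ we bound the angle between $R(x)$ and $x$, and the half-line is replaced by a sector. On the real line, for instance, the inverse Gaussian clock needs no growth condition, but the gamma clock does.

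Section 2 shows why a purely discontinuous clock has to be random and proves that the criterion is sufficient. Section 3 proves that it is necessary and applies it. Section 4 treats averaging. The appendices contain the computations with $\psi$ and the construction of the Lyapunov function.

**2.** In discrete time the linear growth condition goes back to Blum [2]. For continuous time see Nevel'son and Has'minskii [10]. The most general semimartingale theorem known to us is that of Lazrieva, Sharia and Toronjadze [7, Theorem 1.2.1]. Both of its groups of conditions imply linear growth at each jump of the clock. Faster growth is usually handled by letting the iterates change the algorithm, through truncations (Chen and Zhu [3]) or adapted steps (Kamal [4]). In our results the equation (1.1) is unchanged, and neither the clock nor the gain has to depend on the observations or on $R$.

The closest work is that of Altschuler and Parrilo [1] on gradient descent with independent random steps. We take from it the idea that the slope met by the algorithm cannot anticipate a freshly drawn step, so that $\log|\theta|$ can be studied by martingales and potential theory. Their main theorem concerns exact gradients of separable functions with curvature in a known compact interval. Here the slopes are unbounded and there is noise, so that $\log|\theta|$ itself cannot be used. We replace it by a logarithmic potential, and we show that Gaussian noise acts on this potential exactly as a random positive slope does.

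The number $1/2$ also appears, through the same integral, as the critical tail index of Kemperman's oscillating random walk [5], [9]. There it concerns large jumps, and here small ones. Our sector condition is an analogue of Widlund's $A(\alpha)$-stability [14]. Latz [6] studies the stability of the Euler method with exponentially distributed steps for linear equations.

The purely discontinuous clocks which pass our test have infinitely many jumps in every interval. Like the continuous procedure, they therefore do not give an algorithm with finitely many operations per unit of time.

## 2 Convergence of the procedure

### 2.1 Deterministic clocks

Let $d=1$ and $m=0$. Let $a$ and $\gamma>0$ be deterministic, with $A_t=\int_0^t\gamma_sda_s<\infty$. Suppose that $a$ jumps at the points $0<t_1<t_2<\cdots$, and possibly elsewhere too. Every unbounded purely discontinuous clock has such a sequence. We build an odd function $R$ along the trajectory.

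Put $t_0=0$ and $\theta_0=2$. Suppose that $x_n=\theta_{t_n}$ has been determined. By symmetry we may assume $x_n>0$. Put

$$M=\frac{2x_n+2}{\Delta A_{t_{n+1}}},\qquad Y_t=\frac{\mathcal E_t(MA)}{\mathcal E_{t_n}(MA)},\qquad \epsilon=\frac M{Y_{t_{n+1}-}},$$

and define $R(x)=\epsilon+M(x_n-x)$ on $[x_n-1,x_n]$. Since $dY=MY_-dA$, the solution on $[t_n,t_{n+1})$ is

$$\theta_t=x_n-\epsilon(Y_t-1)/M\in(x_n-1,x_n].$$

Hence $R(\theta_{t_{n+1}-})=M$, and $x_{n+1}\le x_n-M\Delta A_{t_{n+1}}=-x_n-2$.

The intervals $[|x_n|-1,|x_n|]$ are disjoint and tend to infinity. Put $R(0)=0$ and interpolate linearly in the gaps. This proves

**Theorem 2.1** *Let $d=1$, $m=0$, and let the clock and the gain be deterministic. If the clock jumps along a strictly increasing sequence $(t_n)$, then there is a locally Lipschitz $R$ satisfying* **R.0** *for which the procedure started at $2$ has $|\theta_{t_n}|\to\infty$.*

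This function is not monotone, and its construction uses advance knowledge of the jumps. We therefore turn to random clocks.

### 2.2 Lévy clocks

**1.** Let $(\Omega,F,\mathbf F,P)$ satisfy the usual conditions. From now on

$$a_t=bt+\sum_{s\le t}\Delta a_s$$

is a subordinator with respect to $\mathbf F$, with drift $b\ge0$ and Lévy measure $\Pi$. We assume

$$0<\mu:=b+\int u\,\Pi(du)<\infty,\qquad \mu_2:=\int u^2\,\Pi(du)<\infty .$$

Then (1.2) reads

$$\psi(z)=-b\operatorname{Re}z+\int\log|1-zu|\,\Pi(du)\in[-\infty,\infty),\qquad z\in\mathbb C. \tag{2.1}$$

Fix an angle $0\le\phi<\pi/2$, with $\phi=0$ if $d=1$. The conditions on the clock, the function and the gain are the following.

**A.$\phi$** $\psi(\lambda e^{i\phi})\le0$ for all $\lambda>0$.

**R.$\phi$** $(x,R(x))\ge|x||R(x)|\cos\phi$ for all $x$ outside some ball.

**G** The gain is positive, bounded and $\mathbf F$-predictable, and a.s. $\int_0^\infty\gamma_sds=\infty$ and $\int_0^\infty\gamma_s^2ds<\infty$.

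For $d=1$ the angle condition follows from **R.0**. Since $a_t/t\to\mu$, condition **G** holds for the standard and the slowly varying gains

$$\gamma=\alpha(1+a_-)^{-r},\qquad\alpha>0,\quad 1/2<r\le1. \tag{2.2}$$

Let $\mathbf F^a$ be the right-continuous filtration obtained by adding the whole path of $a$ to $F_0$. In this filtration the clock is predictable, as in [8]. We allow two kinds of noise. For a vector martingale, brackets denote traces.

**M.1** The process $m$, with $m_0=0$, is $\mathbf F$-adapted. It is a locally square integrable $\mathbf F^a$-martingale with $d\langle m,m\rangle\le C_m\,da$ for a constant $C_m$.

**M.2** We have $d=1$ and $m_t=\int_0^t\sigma(\theta_{s-})\,dW_{a_s}$. Here $\sigma$ is any locally Lipschitz function, $W$ is a Wiener process independent of $a$, and $\mathbf F$ is generated by $(a,W_a)$.

For example, **M.1** holds for $m_t=L_{a_t}$, where $L$ is an independent centred Lévy process with finite variance. If the jumps of $a$ are bounded, it also holds for $m_t=\sum_{s\le t}\epsilon_s\Delta a_s$ with independent centred errors $\epsilon_s$ of bounded variance. Each jump is then an ordinary Robbins–Monro step with step size $\gamma_s\Delta a_s$.

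The initial point $\theta_0$ is an arbitrary constant. Equations with Lipschitz coefficients driven by semimartingales have unique strong solutions [12, Theorem V.7]. By truncation, (1.1) has a unique solution up to and including each of the times $\tau_n=\inf\{t:|\theta_t|>n\}$. We do not assume global existence.

**2.** The following theorem is our main result.

**Theorem 2.2** *Assume* **A.$\phi$**, **R.0**, **R.$\phi$**, **G**, *and either* **M.1** *or* **M.2**. *Then the solution of (1.1) exists for all $t\geq0$, and $\theta_t\to0$ a.s.*

**Proof** Let $f\in C^2(\mathbb R^d)$ have a Hessian bounded in norm by $c_f$. Put

$$\mathcal Gf(x,p)=-b(\nabla f(x),p)+\int\big(f(x-up)-f(x)\big)\Pi(du).$$

By Taylor's formula,

$$\mathcal Gf(x,p)\le-\mu(\nabla f(x),p)+\tfrac12c_f\mu_2|p|^2. \tag{2.3}$$

Write $p_s=\gamma_sR(\theta_{s-})$. Our first lemma separates the noise from the clock. It applies under **M.2** as well, with $C_m=\max_{|x|\le n}\sigma^2(x)$.

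**Lemma 2.1** *Let $S\le\tau$ be $\mathbf F$-stopping times. Suppose that on $(S,\tau]$ the solution exists, $|\theta_-|\le n$ and $d\langle m,m\rangle\le C_mda$. Then*

$$f(\theta_{t\wedge\tau})-f(\theta_{t\wedge S})-\int_{t\wedge S}^{t\wedge\tau}\Big(\mathcal Gf(\theta_{s-},p_s)+\tfrac12c_fC_m\mu\gamma_s^2\Big)ds$$

*is an $\mathbf F$-supermartingale.*

**Proof** Put $\tilde\theta=\theta_--p\Delta a$, so that $\theta=\tilde\theta-\gamma\Delta m$. Apply the Itô formula, and at each jump expand $f(\theta)$ around $\tilde\theta$. The increment of $f(\theta)$ over $(s,t]\cap(S,\tau]$ is then at most

$$\begin{aligned}&-b\int(\nabla f(\theta_-),p)\,dv+\sum\big(f(\tilde\theta)-f(\theta_-)\big)+\tfrac12c_f\int\gamma^2d[m,m]\\&\qquad-\int\gamma\,(\nabla f(\theta_-),dm)-\sum\gamma\,\big(\nabla f(\tilde\theta)-\nabla f(\theta_-),\Delta m\big),\end{aligned}$$

with all sums and integrals over that interval. We take the conditional expectation given $F_s\subset F^a_s$.

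The fourth term is an increment of a square integrable $\mathbf F^a$-martingale, so it contributes zero. The fifth is dominated by a multiple of $\sum((\Delta a)^2+|\Delta m|^2)$, which is integrable. It is a sum over the jump times $T$ of $a$. These times are $\mathbf F^a$-predictable, the coefficient of $\Delta m_T$ is $F^a_{T-}$-measurable, and $E(\Delta m_T|F^a_{T-})=0$. So the fifth term also contributes zero.

By the compensation formula in $\mathbf F$, the first two terms may be replaced by $\int\mathcal Gf(\theta_-,p)\,dv$. In the third we replace $d[m,m]$ by $d\langle m,m\rangle\le C_mda$, and then $da$ by $\mu\,dv$. □

Next we define the Lyapunov function. Take an auxiliary random variable $h$ with a smooth density supported in $[1/2,1]$, and an independent $\omega$ uniform on $[0,2\pi]$. Put

$$\eta=h\cos\omega\ \text{ if }\phi=0,\qquad\eta=he^{i\omega}\ \text{ if }\phi>0,$$

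$$V(x)=E\log\big||x|-\eta\big|-E\log|\eta|,\qquad x\in\mathbb R^d. \tag{2.4}$$

By Lemma B.1, $V$ is smooth with a bounded Hessian, $V(x)\ge\log^+|x|$, and $\nabla V(x)$ is a nonnegative multiple of $x$.

**Lemma 2.2** *Assume* **A.$\phi$**. *There is $K\ge2$ such that $\mathcal GV(x,p)\le0$ whenever $|x|\ge K$ and $(x,p)\ge|x||p|\cos\phi$.*

**Proof** We may assume $p\ne0$. If $\phi>0$, identify a plane through $0$, $x$ and $p$ with $\mathbb C$, so that $x>0$ and $0\le\arg p\le\phi$. If $\phi=0$, identify the line through these points with $\mathbb R$ in the same way. By the symmetry of $\eta$, we have $V(w)=E\log|w-\eta|+\text{const}$ on this plane or line. Thus for $x\ge2$,

$$V(x-up)-V(x)=E\log\Big|1-\frac{up}{x-\eta}\Big|,\qquad(\nabla V(x),p)=E\operatorname{Re}\frac p{x-\eta}.$$

The logarithm is at most $|p|u$. So Fubini's theorem applies and gives

$$\mathcal GV(x,p)=E\,\psi\Big(\frac p{x-\eta}\Big). \tag{2.5}$$

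If $\phi=0$, then $p/(x-\eta)>0$, and we are done with $K=2$.

If $\phi>0$, choose $K\ge2$ so that $|\arg(x-w)|<\phi/2$ for $x\ge K$ and $|w|\le1$. By Lemma A.1, $\psi\le0$ in the sector $|\arg z|\le\phi$, and $\psi$ is harmonic in the upper half-plane.

When $\arg p\le\phi/2$, the point $p/(x-\eta)$ lies in the sector, so (2.5) is nonpositive. When $\arg p>\phi/2$, the map $w\mapsto p/(x-w)$ takes the closed unit disc into the upper half-plane. The mean value property then shows that (2.5) equals $\psi(p/x)\le0$. □

Under **M.2** the constant in Lemma 2.1 grows with $n$, so we need an exact computation. The Lévy process $(a,W_a)$ has jumps $(u,\sqrt u\,\xi)$, where $u$ has intensity $\Pi$ and $\xi$ is standard normal. Its second component has a Brownian part with variance $b$. By the Itô formula, up to $\tau_n$ the $\mathbf F$-compensator of $V(\theta)$ has the density $H(\theta_{s-},p_s,\gamma_s\sigma(\theta_{s-}))$, where

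$$H(x,p,q)=b\Big(-pV'(x)+\frac{q^2}2V''(x)\Big)+\int E\big(V(x-up-q\sqrt u\,\xi)-V(x)\big)\Pi(du).$$

**Lemma 2.3** *Let $d=1$ and assume* **A.0**. *If $|x|\ge2$ and $xp\ge0$, then $H(x,p,q)\le0$ for every real $q$.*

**Proof** Take $\xi$ independent of $\eta$, and put $\lambda=p/(x-\eta)\ge0$ and $\kappa=q\xi/(x-\eta)$. Since $\xi$ is symmetric,

$$E\big(V(x-up-q\sqrt u\,\xi)-V(x)\big)=E\log|1-\lambda u-\kappa\sqrt u|=\tfrac12E\log\big|(1-\lambda u)^2-\kappa^2u\big|.$$

The last polynomial factors as

$$(1-\lambda u)^2-\kappa^2u=(1-\lambda_+u)(1-\lambda_-u),\qquad\lambda_\pm=\tfrac14\big(\sqrt{\kappa^2+4\lambda}\pm\kappa\big)^2\ge0.$$

Moreover, $V'(x)=E(x-\eta)^{-1}$ and $V''(x)=-E(x-\eta)^{-2}$. Hence

$$-pV'(x)+\tfrac12q^2V''(x)=-E(\lambda+\kappa^2/2)=-\tfrac12E(\lambda_++\lambda_-).$$

Since $\log|1-\lambda_\pm u|\le\lambda_\pm u$ and $E\lambda_\pm<\infty$, Fubini's theorem gives

$$H(x,p,q)=\tfrac12E\big(\psi(\lambda_+)+\psi(\lambda_-)\big)\le0.\qquad□$$

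We return to the theorem. We claim that there is a constant $C$, *independent of $n$*, such that

$$V(\theta_{t\wedge\tau_n})-C\int_0^{t\wedge\tau_n}\gamma_s^2ds\quad\text{is a supermartingale.} \tag{2.6}$$

Increase $K$ so that **R.$\phi$** holds for $|x|\ge K$. By **R.0** we have $(\nabla V,R)\ge0$. So (2.3) gives $\mathcal GV(x,\gamma R(x))\le C\gamma^2$ for $|x|\le K$.

Under **M.1**, the claim now follows from Lemmas 2.1 and 2.2. Under **M.2**, use Lemma 2.3 for $|x|\ge2$, and the bound $H\le\mathcal GV+\frac12c_V\mu q^2$ for $|x|<2$. The process in (2.6) is then a local supermartingale. It is bounded below on finite intervals, so it is a supermartingale.

Put $S_k=\inf\{t:\int_0^t\gamma_s^2ds\ge k\}$. Optional stopping in (2.6) gives

$$P(\tau_n<\infty,\ S_k=\infty)\le\frac{V(\theta_0)+Ck}{\log n}.$$

By **G**, $P(S_k=\infty)\to1$. Hence a.s. $\tau_n\wedge S_k=\infty$ for some $n$ and $k$. In particular, the solution is global and bounded.

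The rest is the argument of Robbins and Siegmund [13]. Fix $n$ and $k$, and put $\tau=\tau_n\wedge S_k$. Lemma 2.1 and (2.3), with $f(x)=|x|^2$, show that for some constant $C_n$

$$|\theta_{t\wedge\tau}|^2+2\mu\int_0^{t\wedge\tau}\gamma_s(\theta_s,R(\theta_s))\,ds-C_n\int_0^{t\wedge\tau}\gamma_s^2ds$$

is a supermartingale. It is bounded below by $-C_nk$, so it converges. Therefore, on $\{\tau=\infty\}$, the first integral is finite and $|\theta_t|$ has a finite limit. If this limit were positive, $(\theta_s,R(\theta_s))$ would eventually be bounded away from zero. This contradicts $\int_0^\infty\gamma_sds=\infty$. □

**Remark 2.1** *When $\Pi\ne0$, the exceptional null set must depend on $R$. Indeed, with the gain (2.2) and no noise, Theorem 2.1 applies to almost every path of the clock.*

## 3 Necessity of the condition on the clock

### 3.1 Divergence

When **A.$\phi$** fails, a logarithmic excess over linear growth already causes divergence, even without noise.

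For $d\ge2$ write $\mathbb R^d=\mathbb C\times\mathbb R^{d-2}$, and let $J$ multiply the first component by $e^{i\phi}$ and fix the second. For $d=1$ let $J=1$. For every $c>0$ the function

$$R_c(x)=c\,\big(\log(e\vee|x|)\big)^r\,Jx$$

is locally Lipschitz and satisfies **R.0** and **R.$\phi$**.

**Theorem 3.1** *Suppose that $\psi(z_0)>0$, where $z_0=\lambda_0e^{i\phi}$ and $\lambda_0>0$. Let $m=0$, $\alpha>0$ and $1/2<r\le1$.*

**i** *There are $c$, $\theta_0$ and a gain satisfying* **G** *for which the procedure with $R=R_c$ has $|\theta_t|\to\infty$ a.s. The gain depends only on the past of the clock, and $\gamma_t(1+a_t)^r\to\alpha$ a.s.*

**ii** *Suppose in addition that $\phi>0$, or that $\Pi$ has a locally bounded density on $(0,2/\lambda_0)$. Then there are $c$ and $\theta_0$ for which the procedure with $R=R_c$ and exactly the gain (2.2) has $P(|\theta_t|\to\infty)>0$.*

**Proof** We start the procedure in the component $\mathbb C$ (in $\mathbb R$ if $d=1$), where it then stays.

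**i.** The process $\theta=\mathcal E(-z_0a)$ solves (1.1) with the gain

$$\gamma_t=\frac{\lambda_0}{c}\big(\log(e\vee|\mathcal E_{t-}(-z_0a)|)\big)^{-r}.$$

Now $\log|\theta|$ is a Lévy process with mean $\psi(z_0)$, so $t^{-1}\log|\theta_t|\to\psi(z_0)$ a.s. All the assertions follow with $c=\lambda_0\alpha^{-1}(\mu/\psi(z_0))^r$.

**ii.** We show that $X_t=\log|\theta_t|/(1+a_t)$ can be trapped in a compact subset of $(0,\infty)$.

Since $\psi(z_0)>0$, there is a compact interval $I\subset(0,\infty)$ with $\Pi(I)>0$ on which $|1-z_0u|>1$. Choose $s_1>0$ so small that

$$\mu s_1<\psi(z_0),\qquad s_1u<\log|1-z_0u|\quad(u\in I).$$

Put $c=\lambda_0/(\alpha s_1^r)$ and $\zeta(s)=z_0(s/s_1)^r$. As long as $|\theta_-|\ge e$, we have $d\theta=-\zeta(X_-)\theta_-da$. So $X$ has the drift $-b(\operatorname{Re}\zeta(X)+X)/(1+a)$, and a jump $u$ of the clock changes $X$ by

$$D=\frac{\log|1-\zeta(X_-)u|-X_-u}{1+a_-+u}. \tag{3.1}$$

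Put $g(s)=\psi(\zeta(s))-\mu s$. Then $g(s_1)>0$. By Lemma A.1, $g$ is continuous for $s>s_1/2$ and negative for large $s$.

*Entering the trap.* Take $\theta_0$ with $X_0>s_1\vee1$. Suppose first that the clock moves only by jumps with sizes in $I$. For $u\in I$ the convex function $v\mapsto|1-vz_0u|$ increases on $[1,\infty)$. By induction, $\log|\theta|-s_1(1+a)$ increases at each jump, so it stays at least $X_0-s_1>0$.

Also, uniformly in $u\in I$, the jump $D$ is negative for large $X_-$ and bounded above for the other values of $X_-$. Thus $X\le s_2-1$ for a constant $s_2$ which does not depend on the number of jumps. Increase $s_2$ so that $g(s_2)<0$.

For the true clock, let $T_N$ be the time of the $N$th jump with size in $I$. These jumps are independent of the rest of the clock. So for every $\epsilon>0$, with positive probability the rest of the clock grows by less than $\epsilon$ up to $T_N$. For fixed $N$, the resulting perturbation of $\theta_{T_N}$ tends to zero with $\epsilon$, uniformly over the jump sizes in $I^N$. Hence for every $N$ the event

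$$B_N=\{X_{T_N}\in[s_1,s_2]\}$$

has positive probability.

*Staying in the trap.* Choose $0<\delta<s_1/2$ such that $g>0$ on $[s_1-\delta,s_1]$ and $g<0$ on $[s_2,s_2+\delta]$. Put

$$Q=[s_1-\delta,s_2+\delta],\qquad U(s)=\operatorname{dist}(s,[s_1,s_2])^2.$$

Then $U'g\le0$ on $Q$, and $U(s+D)\le U(s)+U'(s)D+D^2$. Since $a_{T_N}\ge N\min I$, for large $N$ we have $|\theta_t|\ge e$ whenever $t\ge T_N$ and $X_t\in Q$.

By Lemma A.1, the numerator in (3.1) is bounded in $L^2(\Pi)$ for $X_-\in Q$. Hence $\int D^2\,\Pi(du)\le C(1+a_-)^{-2}$. By the Cauchy–Schwarz inequality, replacing the denominator in (3.1) by $1+a_-$ changes $\int D\,\Pi(du)$ by at most $C(1+a_-)^{-2}$. So from $T_N$ until $X$ leaves $Q$, the compensator of $U(X)$ has a density at most

$$\frac{U'(X)g(X)}{1+a}+\frac C{(1+a)^2}\le\frac C{(1+a)^2},$$

with $C$ independent of $N$. It follows that

$$P(X\text{ leaves }Q\text{ after }T_N\mid B_N)\le\frac C{\delta^2}\,E\int_0^\infty(1+N\min I+a_t)^{-2}dt.$$

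The mean time that $a$ spends in an interval of length one is uniformly bounded, so the right side tends to zero as $N\to\infty$. Thus with positive probability $X_t\in Q$ for all large $t$, and then $|\theta_t|\to\infty$. □

Theorems 2.2 and 3.1 together give the criterion.

**Corollary 3.1** *Let $a$ be a nonzero subordinator with finite variance, and let $0\le\phi<\pi/2$, with $\phi=0$ if $d=1$. Then* **A.$\phi$** *holds if and only if $\theta_t\to0$ a.s. for every initial point, every locally Lipschitz $R$ with* **R.0** *and* **R.$\phi$**, *every gain with* **G** *and every noise with* **M.1**.

### 3.2 Applications

The criterion asks for many small jumps, which undo the overshoots of the larger ones. The critical index is

$$\varrho_\phi=\frac\pi{2(\pi-\phi)}\in[1/2,1).$$

**Theorem 3.2** *Let $a$ be a nonzero subordinator with finite variance.*

**i** *If $\Pi(du)=k(u)u^{-1-\varrho_\phi}du$ with a nonincreasing function $k$, then* **A.$\phi$** *holds.*

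**ii** *If $b=0$ and $\int u^{\varrho_\phi}\,\Pi(du)<\infty$, then* **A.$\phi$** *fails.*

**Proof** Write $\varrho=\varrho_\phi$ and $l(v)=\log|1-ve^{i\phi}|$. The function $l$ is negative for $0<v<2\cos\phi$ and positive for larger $v$. By Lemma A.2,

$$\int_0^\infty l(v)v^{-1-\varrho}dv=0. \tag{3.2}$$

In case **i**, the signs of $l$ and the monotonicity of $k$ give

$$\psi(\lambda e^{i\phi})\le k\Big(\frac{2\cos\phi}\lambda\Big)\int_0^\infty l(\lambda u)u^{-1-\varrho}du=0.$$

In case **ii**, the signs of $l$ and (3.2) show that $L(u)=\int_u^\infty l(v)v^{-1-\varrho}dv$ is positive for every $u>0$. The moment assumption justifies Fubini's theorem, and

$$\int_1^\infty\psi(\lambda e^{i\phi})\lambda^{-1-\varrho}d\lambda=\int u^\varrho L(u)\,\Pi(du)>0.\qquad□$$

Part **ii** is a statement of Phragmén–Lindelöf type. For $\phi=0$ it corresponds to Wiman's theorem that a nonconstant entire function of order less than $1/2$ is unbounded on every ray.

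**Example 3.1 (Tempered stable clocks)** Let $b=0$ and $\Pi(du)=c_1u^{-1-\varrho}e^{-c_2u}du$, with $c_1,c_2>0$ and $0\le\varrho<1$. Then **A.$\phi$** holds if and only if $\varrho\ge\varrho_\phi$. On the real line the boundary case $\varrho=1/2$ is the inverse Gaussian clock. With this clock and the gain (2.2), the solution of

$$d\theta_t=-\gamma_t\big(\theta_{t-}^3\,da_t+e^{\theta_{t-}^2}\,dW_{a_t}\big)$$

converges to zero a.s. from every initial point. For the gamma clock, $\varrho=0$, the standard procedure can diverge for $R(x)=cx\log(e\vee|x|)$.

**Example 3.2 (Mixed time)** Let $d=1$ and $a_t=t+N_t$, where $N$ is a Poisson process with intensity $\nu$. Then $\psi(\lambda)=-\lambda+\nu\log|\lambda-1|$. So no growth condition is needed exactly when

$$\nu\le\min_{\lambda>2}\frac\lambda{\log(\lambda-1)}=3.591\ldots$$

**Example 3.3 (Polynomial fields)** Let $R$ be a polynomial vector field such that $R$ and its leading homogeneous part both satisfy **R.0**. By compactness of the sphere, **R.$\phi$** holds for some $\phi<\pi/2$. So Theorem 2.2 applies with any tempered stable clock whose index is close enough to one.

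**Remark 3.1** *For $d\ge2$ the angle condition cannot be dropped. If $\Pi\ne0$, then $\psi(i)=\frac12\int\log(1+u^2)\Pi(du)>0$. By continuity,* **A.$\phi$** *fails for $\phi$ close to $\pi/2$.*

## 4 On the averaged procedure

We now show that the random clock costs nothing in asymptotic variance. Put

$$\bar\theta_t=\frac1{1+a_t}\int_0^t\theta_s\,da_s,$$

and assume

**R.1** $R(x)=\beta x+O(|x|^2)$ as $x\to0$, where the matrix $\beta$ satisfies $(x,\beta x)>0$ for $x\ne0$.

The corresponding theorem in [8] needs a deterministic clock and $r>5/6$, and the one in [7] needs a continuous clock. Once Theorem 2.2 is available, the proof follows the usual lines for the averaging of Polyak and Juditsky [11].

**Theorem 4.1** *Assume* **R.1** *and the conditions of Theorem 2.2, with the gain (2.2) and $1/2<r<1$. Then*

$$(1+a_t)^{1/2}\,\bar\theta_t+(1+a_t)^{-1/2}\beta^{-1}m_t\xrightarrow{P}0. \tag{4.1}$$

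*In particular, if $(1+a_t)^{-1/2}m_t\xrightarrow{d}N(0,\Sigma)$, then*

$$(1+a_t)^{1/2}\,\bar\theta_t\xrightarrow{d}N\big(0,\beta^{-1}\Sigma(\beta^{-1})^{\top}\big).$$

*Under* **M.2** *this always holds, with the limit $N(0,\sigma^2(0)/\beta^2)$.*

**Proof** Choose $\delta,c>0$ such that $(x,R(x))\ge c|x|^2$ for $|x|\le\delta$. For $T\ge1$ put

$$\tau=\inf\{t\ge T:\ |\theta_t|>\delta\ \text{ or }\ (1+a_t)/t\notin[\mu/2,2\mu]\}.$$

By Theorem 2.2, $P(\tau=\infty)\to1$ as $T\to\infty$. So it is enough to prove (4.1) on $\{\tau=\infty\}$ for a fixed $T$.

On $(T,\tau]$ the gain lies between two positive multiples of $t^{-r}$. Put $w(t)=E(|\theta_t|^2;\,t<\tau)$. Lemma 2.1 and (2.3) give positive constants $c_1,c_2$ such that

$$w(t)-w(s)\le\int_s^t\big(-c_1v^{-r}w(v)+c_2v^{-2r}\big)dv,\qquad T\le s<t.$$

Since $r<1$, for large $C$ and $t$ the function $Ct^{-r}$ is a supersolution of the corresponding differential equation. Hence

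$$w(t)\le Ct^{-r}. \tag{4.2}$$

Put $\Gamma=(1+a)^r/\alpha$, so that $\Gamma_-\gamma=1$. Integrate $\Gamma_-$ against (1.1), and then integrate by parts. This gives

$$\begin{aligned}\beta\int_0^t\theta_sda_s+m_t={}&\Gamma_0\theta_0-\Gamma_t\theta_t+\int_0^t\theta_s\,d\Gamma_s\\&-\int_0^t\big(R(\theta_{s-})-\beta\theta_{s-}\big)da_s+\beta\sum_{s\le t}\Delta\theta_s\Delta a_s.\end{aligned}$$

By concavity, $d\Gamma\le r\alpha^{-1}(1+a_-)^{r-1}da$. So on $\{\tau=\infty\}$ the norm of the right side is bounded by a random variable independent of $t$, plus a constant times

$$t^r|\theta_t|1_{\{t<\tau\}}+\int_T^{t\wedge\tau}\big(s^{r-1}|\theta_{s-}|+|\theta_{s-}|^2\big)da_s+\sum_{T<s\le t\wedge\tau}|\Delta\theta_s|\Delta a_s.$$

In the last sum, $|\Delta\theta_s|\Delta a_s\le Cs^{-r}((\Delta a_s)^2+|\Delta m_s|^2)$. By compensation and (4.2), the whole expression has expectation $O(t^{r/2}+t^{1-r})=o(t^{1/2})$. This proves (4.1).

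Under **M.2**, the $\mathbf F^a$-local martingale $m_t-\sigma(0)W_{a_t}$ has the bracket $\int_0^t(\sigma(\theta_{s-})-\sigma(0))^2da_s$, which is a.s. $o(t)$. By Lenglart's inequality this local martingale is $o(t^{1/2})$ in probability. Given the clock, $W_{a_t}$ has the law $N(0,a_t)$, and the last assertion follows. □

## A On the Lyapunov exponent of the clock

**Lemma A.1** *The function (2.1) has the following properties.*

**i** *Condition* **A.$\phi$** *implies $\psi\le0$ in the sector $|\arg z|\le\phi$.*

**ii** *The function $\psi$ is harmonic in the upper half-plane.*

**iii** *We have $\psi^+(z)=o(|z|)$ as $|z|\to\infty$ with $\operatorname{Re}z\ge0$.*

**iv** *Suppose that $\phi>0$, or that $\Pi$ has a locally bounded density on $(0,2/\lambda_0)$. Then for $\lambda>\lambda_0/2$ the function $\psi(\lambda e^{i\phi})$ is continuous, and $\int\log^2|1-\lambda e^{i\phi}u|\,\Pi(du)$ is locally bounded.*

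**Proof** For fixed $|z|$, both $-\operatorname{Re}z$ and $|1-zu|$ increase with $|\arg z|$. This gives **i**.

For $z$ in a compact subset of the upper half-plane, the harmonic functions $\log|1-zu|$ are bounded in absolute value by $Cu$. This gives **ii**, and also **iv** for $\phi>0$.

For $\operatorname{Re}z\ge0$ we have $\psi(z)\le\int\log(1+|z|u)\,\Pi(du)$. So **iii** follows by dominated convergence.

It remains to prove **iv** for $\phi=0$. Let $\lambda$ vary in a compact subinterval of $(\lambda_0/2,\infty)$. The points $1/\lambda$ then lie in the interior of a compact interval $I'\subset(0,2/\lambda_0)$. Outside $I'$ the bound $Cu$ still holds. On $I'$ the density of $\Pi$ is bounded, and $\log|1-\lambda u|$ depends continuously on $\lambda$ as an element of $L^2(I',du)$. □

**Lemma A.2** *For $0<\varrho<1$ and $0\le\phi<\pi/2$,*

$$\int_0^\infty\log|1-ve^{i\phi}|\,v^{-1-\varrho}dv=\frac{\pi\cos(\varrho(\pi-\phi))}{\varrho\sin\pi\varrho},$$

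*and the integral converges absolutely.*

**Proof** This is a classical integral. The logarithm is $O(v)$ at zero, $O(\log v)$ at infinity and locally integrable, which gives absolute convergence. For $w>0$, integration by parts and Euler's beta integral give

$$\int_0^\infty\log(1+wv)v^{-1-\varrho}dv=\frac{\pi w^\varrho}{\varrho\sin\pi\varrho}.$$

Both sides are analytic for $|\arg w|<\pi$. For $\phi>0$, take real parts at $w=e^{i(\pi-\phi)}$. The case $\phi=0$ follows by monotone convergence. □

## B On the Lyapunov function

The function $|x|^2$ charges an overshoot by its square, which is why it leads to a linear growth condition. The function $\log|x|$ charges it correctly, but it is singular at the root. In (2.4) the singularity is spread over a segment or a disc, and (2.5) shows that the connection with $\psi$ survives.

**Lemma B.1** *The function $V$ in (2.4) is smooth and has a bounded Hessian. Moreover, $V(x)\ge\log^+|x|$, and $\nabla V(x)$ is a nonnegative multiple of $x$.*

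**Proof** By Jensen's formula, $E\log|w-e^{i\omega}|=\log^+|w|$. For $s\ge0$ write $s=(w+w^{-1})/2$ with $|w|\ge1$. Then

$$|s-\cos\omega|=\frac{|w-e^{i\omega}|\,|w-e^{-i\omega}|}{2|w|},$$

and so $E\log|s-\cos\omega|=\operatorname{arcosh}(1\vee s)-\log2$. Consequently $V(x)=v(|x|)$, where

$$v(s)=E\,\ell\big(1\vee(s/h)\big),$$

with $\ell=\operatorname{arcosh}$ if $\phi=0$ and $\ell=\log$ if $\phi>0$.

Thus $v$ is nondecreasing, vanishes on $[0,1/2]$, and satisfies $v(s)\ge\log^+s$. It is smooth, being a multiplicative convolution with the density of $h$. For $s\ge2$ the derivatives

$$v'(s)=\operatorname{Re}E(s-\eta)^{-1},\qquad v''(s)=-\operatorname{Re}E(s-\eta)^{-2}$$

are bounded. The Hessian of $V$ vanishes near the origin, and elsewhere its eigenvalues are among $v''(|x|)$ and $v'(|x|)/|x|$. Hence it is bounded. □
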